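\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{\bfseries The Root Count of the Gaussian Power-Flow Model:\\ Mean, Variance and Limit Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The operating points of a power network are the intersection points of concentric ellipsoids. Erg\"ur, Lindberg and Miller model them by the system $\|A_1x\|^2=\dots=\|A_nx\|^2=1$ with $n\times n$ Gaussian matrices, and give its average root count as $c\,n^{-1/2}2^{n/2}$. We correct this average to $(e^{1/12}+o(1))2^{(n+1)/2}$ and determine the fluctuations around it. For $m\times n$ matrices, uniformly in $m\ge2$, the count divided by its mean has variance $\frac{m(m+1)}{2(m-1)(m+2)n}+O(n^{-2})$ and satisfies a central limit theorem with rate $n^{-1/2}$. We also give a statistic, computable in polynomial time, that predicts the root count of a random instance with relative error of order $1/n$. Finally, for square matrices, rescaling to equal Frobenius norms multiplies the average by $\sqrt e+o(1)$.
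\end{abstract}

\section{Introduction}

\subsection{Power Flow Networks and Random Ellipsoids}

In rectangular coordinates the power flow equations are quadratic, and suitable linear combinations of them are positive definite \cite{LW}. This led Erg\"ur, Lindberg and Miller \cite{ELM} to the system
\begin{equation}\label{system}
\|A_1x\|^2=\|A_2x\|^2=\dots=\|A_nx\|^2=1,\qquad x\in\R^n .
\end{equation}
They train reinforcement learning agents to find instances with many real solutions. The baseline for these agents is their main theorem \cite[Theorem 2.2]{ELM}, an estimate of the average number of solutions for square Gaussian matrices.

We let $A_1,\dots,A_n$ be $m\times n$ matrices with independent $\mathcal N(0,1)$ entries. The common variance does not affect the count, so the model of \cite{ELM} is the case $m=n$. We write $N$ for the number of real solutions of \eqref{system} and $\mu=\E N$. If $m=1$ then $N=2^n$ almost surely, so we assume $m\ge2$. We use the notation
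\[
D=mn,\qquad r=m-1,\qquad d=nr,\qquad \alpha=\frac1m,\qquad h=\frac{(m-1)(m+2)}2,
\]
\[
V_m=\frac12\Big(1+\frac1h\Big)=\frac{m(m+1)}{2(m-1)(m+2)} .
\]
Matrix norms and inner products are Frobenius unless marked otherwise. Asymptotic statements refer to $n\to\infty$. \emph{All implied constants are independent of $m$}, so $m$ may depend on $n$ in any way.

\subsection{Problem Statement and Related Challenges}

An average does not tell us how many roots a typical instance has, or how large a count must be to be unusual. Our problem is to find the distribution of $N$. There are two difficulties.
\begin{enumerate}
\item The coefficients $A_i^TA_i$ are Wishart, so results on Gaussian polynomial systems do not apply. The Jacobians at two roots are correlated through a random matrix, and their joint moment is needed to second order.
\item The count $N$ is a discontinuous function of the data with no evident decomposition into weakly dependent parts.
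\end{enumerate}
We first compute the variance. We then exhibit a smooth statistic that accounts for asymptotically all of this variance, and prove the limit law for that statistic.

\subsection{Our Contributions}

\begin{itemize}
\item We give $\mu$ in closed form (Theorem~\ref{mean}). For $m=n$ it is asymptotic to $e^{1/12}2^{(n+1)/2}$, so the factor $n^{-1/2}$ in \cite[Theorem 2.2]{ELM} has to be removed.
\item We prove that $\Var(N/\mu)=V_m/n+O(n^{-2})$ (Theorem~\ref{variance}).
\item We construct an explicit statistic $S$ with $\E(N/\mu-1-S)^2=O(n^{-2})$ (Theorem~\ref{predictor}). For $m=n$ the Frobenius norms alone achieve this accuracy:
\[
\frac N\mu=1+\frac1{2n}\sum_{i=1}^n\Big(1-\frac{(\|A_i\|^2-n^2)^2}{2n^2}\Big)+O_{L^2}\Big(\frac1n\Big).
\]
\item We show that $\sqrt{n/V_m}\,(N/\mu-1)$ is within Wasserstein distance $O(n^{-1/2})$ of $\mathcal N(0,1)$ (Theorem~\ref{clt}).
\item For $m=n$ we show that replacing each $A_i$ by $A_i/\|A_i\|$ multiplies the average by $\sqrt e+O(1/n)$ (Theorem~\ref{balanced}).
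\end{itemize}

\subsection{Related Work}

\subsubsection{Real Roots of Random Systems}

Shub and Smale \cite{SS} showed that, for invariant Gaussian systems, the average number of real roots is the square root of the B\'ezout number. As the number of variables grows, Wschebor \cite{Ws} proved concentration for a common degree at least three. Subag \cite{Su} bounded the normalized variance by $(2+o(1))n^{-1/2}$ for a large class of Gaussian systems, including quadrics. Armentano, Aza\"is, Dalmao and Le\'on \cite{AADL} proved a central limit theorem when the number of variables is fixed and the degree grows. All of these works assume Gaussian coefficients. Root count distributions for particular networks are studied in \cite{LZBL}. We know of no earlier variance asymptotics or limit law for \eqref{system}.

\subsubsection{Sources of the Methods}

The mean is a direct application of the Crofton formula \cite{Ho}. As in \cite{Ws,Su}, the variance computation starts from a two-point Kac--Rice formula. The hypergeometric identity in Appendix~\ref{appA} follows the method of Genest, Ouimet and Richards \cite{GOR}, who treat nonsingular Wishart matrices, whereas we need a singular case. Zonal expansions of Gaussian determinants also appear in \cite{No}. Lemma~\ref{mono} is a form of the classical monotonicity formula for minimal submanifolds \cite{Si}. Normal approximation of approximate Laplace eigenfunctions by Stein's method is due to Meckes \cite{Me}, and we bound its error term by a Poincar\'e inequality, as in Chatterjee \cite{Ch}.

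\section{Average Case Analysis}

Stack the $A_i$ into a $D\times n$ matrix $A$. Almost surely $A$ is injective, and its column span $L$ is a uniformly distributed $n$-dimensional subspace of $\R^D$. Hence
\[
N=\#(L\cap\M),\qquad \M=(\Sp^{m-1})^n\subset\R^D,\qquad \dim\M=d .
\]
We write $|\cdot|$ for the volume of a manifold. The Crofton formula \cite{Ho} says that a compact $d$-dimensional submanifold $\M'$ of $\Sp^{D-1}$ satisfies
\begin{equation}\label{crofton}
\E\,\#(L\cap\M')=2|\M'|/|\Sp^d| .
\end{equation}

\begin{prop}\label{rhs}
For $c_1,\dots,c_n>0$, the expected number of solutions of $\|A_ix\|^2=c_i$, $1\le i\le n$, is
\[
\frac{2|\Sp^{m-1}|^n}{|\Sp^d|}\prod_{i=1}^n\Big(\frac{c_i}{c_1+\dots+c_n}\Big)^{r/2}.
\]
\end{prop}

\begin{proof}
Rescale $x$ so that $\sum c_i=1$, and apply \eqref{crofton} to $\prod_i\sqrt{c_i}\,\Sp^{m-1}$.
\end{proof}

\begin{thm}\label{mean}
We have
\[
\mu=\frac{2^n\pi^{(n-1)/2}\,\Gamma(\frac{d+1}2)}{n^{d/2}\,\Gamma(\frac m2)^n}\ \ge\ 2^{(n+1)/2}.
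\]
For $m=n$,
\[
\mu=2^{(n+1)/2}\exp\Big(\frac1{12}+\frac1{12n}+O(n^{-2})\Big).
\]
\end{thm}

\begin{proof}
The closed form is Proposition~\ref{rhs} with $c_i=1$. Stirling's formula reads $\Gamma(z+\frac12)=\sqrt{2\pi}\,z^ze^{-z-\vartheta(z)}$, where $\vartheta$ is positive and decreasing and $\vartheta(z)=\frac1{24z}+O(z^{-3})$. It gives $\mu=2^{(n+1)/2}\exp(n\vartheta(r/2)-\vartheta(d/2))$, and the other claims follow.
\end{proof}

\begin{rem}
A standard Gaussian $k\times k$ matrix has mean absolute determinant
\[
\delta_k=2^{k/2}\,\Gamma(\tfrac{k+1}2)/\sqrt\pi .
\]
The proof of \cite[Proposition 2.1]{ELM} uses the value $\delta_{n-2}$ where $\delta_{n-1}$ is needed, which loses a factor of order $\sqrt n$. For $m=n=10$, Theorem~\ref{mean} gives $\mu\approx49.59$ and the final formula of \cite[Section 2]{ELM} gives about $13.3$. The average observed for random sampling in \cite[Section 5]{ELM} is $49.36$.
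\end{rem}

\section{Variance Analysis}

We use the Kac--Rice formula in the following form, which is the coarea formula on the solution manifold (see \cite{SS} and \cite[Chapter 6]{AW}). Let $A$ have a smooth density on a manifold and let $x$ range over an open subset of $\R^k$. Suppose that, near the set $\{Z=\one\}$, the map $Z(A,x)\in\R^k$ is smooth and is a submersion in $A$. If $p_{Z(x)}$ denotes the density of $Z(A,x)$, then
\begin{equation}\label{kr}
\E\,\#\{x:Z=\one\}=\int p_{Z(x)}(\one)\;\E\big[\,|\det \partial_xZ|\ \big|\ Z(A,x)=\one\big]\dd x .
\end{equation}

Let $R$ be a symmetric $k\times k$ matrix with $\|R\|_{\rm op}\le1$. Let $G,G'$ be jointly Gaussian $k\times k$ matrices, each standard, with $\E G_{ij}G'_{i'j'}=R_{ii'}1_{j=j'}$. Define
\[
F(R)=\delta_k^{-2}\,\E|\det G\det G'| .
\]
Next, let $\mathbf t=(t_1,\dots,t_n)$ consist of independent copies of one coordinate of a uniform point of $\Sp^{m-1}$, and put
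\[
t=\frac1n\sum t_i,\qquad s=\frac1n\sum(t_i-t)^2 .
\]
Let $R_{\mathbf t}$ be the compression of $\diag(\mathbf t)$ to the $(n-2)$-dimensional space $\{\one,\mathbf t\}^\perp$.

\begin{prop}\label{two}
For $n\ge3$,
\[
\frac{\E N(N-2)}{\mu^2}=K\,\E\Big[\frac{s\,F(R_{\mathbf t})}{(1-t^2)^{d/2+1}}\Big],
\qquad K=\frac{\Gamma(\frac d2+1)\,\Gamma(\frac{n-1}2)}{\Gamma(\frac{d+1}2)\,\Gamma(\frac n2)} .
\]
\end{prop}

\begin{proof}
Two solutions with $x'\ne\pm x$ are linearly independent. So $N(N-2)$ counts the rank two matrices $Y=(x,x')$ with $AY\in\M^2$. Put $\Sigma=Y^TY$. The density of $AY$ at $U=(u,u')$ is
\[
(2\pi)^{-D}(\det\Sigma)^{-D/2}e^{-\tr(\Sigma^{-1}U^TU)/2}.
\]
Apply \eqref{kr} to the $2n$ norms $\|A_ix\|,\|A_ix'\|$. It expresses $\E N(N-2)$ as the integral, over $Y$ and $U\in\M^2$, of this density times $\E[|\det J\det J'|\mid AY=U]$. Here $J$ and $J'$ have rows $u_i^TA_i$ and $u_i'^TA_i$.

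Set $t_i=\langle u_i,u_i'\rangle$. For uniform $U$ these have the law described above. We have $JY=(\one,\mathbf t)$ and $J'Y=(\mathbf t,\one)$, and each pair spans a parallelogram of area $n\sqrt s$. The restrictions of $J,J'$ to $\{x,x'\}^\perp$ are standard Gaussian $n\times(n-2)$ matrices, and corresponding entries in row $i$ have correlation $t_i$. Projecting their columns onto $\{\one,\mathbf t\}^\perp$ gives
\[
\E[|\det J\det J'|\mid AY=U]=n^2s\,\delta_{n-2}^2F(R_{\mathbf t})/\det\Sigma .
\]
Let $\Gamma_2(z)=\sqrt\pi\,\Gamma(z)\Gamma(z-\frac12)$. The image of $\mathrm dY$ is $\pi^n\Gamma_2(\frac n2)^{-1}(\det\Sigma)^{(n-3)/2}\dd\Sigma$. The substitution $\Sigma\mapsto\Sigma^{-1}$ and the Wishart integral \cite[Section 2.1]{Mu} give
\[
\int(\det\Sigma)^{-D/2-1}e^{-\tr(\Sigma^{-1}U^TU)/2}\dd Y
=\frac{\pi^n2^{d+2}\,\Gamma_2(\frac d2+1)}{\Gamma_2(\frac n2)\,(\det U^TU)^{d/2+1}} .
\]
Finally, use $\det U^TU=n^2(1-t^2)$ and divide by $\mu^2=|\M|^2n^{-d}\pi^{-d-1}\Gamma(\frac{d+1}2)^2$.
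\end{proof}

We evaluate this expectation with three lemmas. The first two are proved in Appendices~\ref{appA} and~\ref{appB}.

\begin{lem}\label{det}
We always have $F(R)=O(\sqrt k)$. Put $p=\frac1k\tr R^2$ and $v=\frac1k\tr R^4-p^2$. Uniformly for $p\le3/4$,
\[
F(R)=(1-p)^{-1/2}-\frac v{4k}(1-p)^{-5/2}+O(k^{-2}).
\]
\end{lem}

Let $\varphi$ be the density of $t$, and let $\E_t$ denote expectation given $t$. Put
\[
\tau(t)=1-t^2-\E_ts,\qquad \bar F(t)=\frac{\E_t[sF(R_{\mathbf t})]}{\E_ts},\qquad \omega=\frac2{m+2},\qquad w=r\omega=2-3\omega .
\]
The density of $t_1$ is proportional to $(1-x^2)^{(m-3)/2}$ and lies in $L^{3/2}$. Hence the convolutions $\varphi$ and $\varphi\tau$ are continuous for $n\ge4$.

\begin{lem}\label{cond}
We have $\varphi(0)=\sqrt{D/2\pi}\,\big(1-\frac{3\omega}{8n}+O(n^{-2})\big)$. For $|t|\le t_0:=n^{-1/2}\log n$, with $\eta=n^{-2}+t^4$,
\begin{align*}
\E_ts&=\alpha\Big(1-3(1-\omega)t^2-\frac w{2n}+O(\eta)\Big),\\
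\tau(t)&=(1-\alpha)\Big(1-(1-\omega)t^2+\frac\omega{2n}+O(\eta)\Big),\\
\bar F(t)&=(1-\alpha)^{-1/2}\Big(1+\frac{1-\omega}2t^2-\frac{3\omega}{4n}+\frac\omega{8rn}+O(\eta)\Big).
\end{align*}
\end{lem}

When $m$ is large, the growth of $(1-t^2)^{-d/2}$ almost cancels the decay of $\varphi$. The third lemma carries out this cancellation exactly. It also controls the singularities at $t=\pm1$.

\begin{lem}\label{mono}
Let $\Phi(t)=\varphi(t)\tau(t)(1-t^2)^{-d/2}$ and $W(t)=\varphi(t)(1-t^2)^{-d/2-1}\E_ts$. For $n\ge4$ we have $\Phi\ge0$ and $\Phi'(t)=-d\cdot t\,W(t)$ on $(-1,1)$.
\end{lem}

\begin{proof}
Note that $\tau=\E_t\frac1n\sum(1-t_i^2)\ge0$. For smooth $\psi$, integration by parts in $t_i$ gives $\frac1n\E[(1-t_i^2)\psi'(t)]=r\,\E[t_i\psi(t)]$. Summing over $i$ gives $(\varphi\tau)'=-d\cdot t\,\varphi$. Now apply the product rule.
\end{proof}

\begin{thm}\label{variance}
Uniformly in $m\ge2$,
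\[
\Var\Big(\frac N\mu\Big)=\frac{m(m+1)}{2(m-1)(m+2)}\cdot\frac1n+O(n^{-2}).
\]
\end{thm}

\begin{proof}
By Proposition~\ref{two},
\[
\Var(N/\mu)=K\int_{-1}^1W\bar F\dd t-1+\frac2\mu ,
\]
and $2/\mu$ is exponentially small by Theorem~\ref{mean}. Put $\Lambda=d\cdot W/\Phi=d\cdot\E_ts/(\tau(1-t^2))$. Stirling's formula and Lemma~\ref{cond} give, for $|t|\le t_0$,
\begin{align*}
K&=\sqrt r\,\Big(1+\frac3{4n}+\frac1{4rn}+O(n^{-2})\Big),\\
\Phi(0)&=(1-\alpha)\sqrt{D/2\pi}\,\Big(1+\frac\omega{8n}+O(n^{-2})\Big),\\
\Lambda(t)&=n\Big(1-(1-2\omega)t^2-\frac{1-\omega}n+O(\eta)\Big).
\end{align*}
By Lemma~\ref{mono}, $(\log\Phi)'=-t\Lambda$. Hence, with $z=t\sqrt n$ and $|z|\le\log n$,
\[
\Phi(t)=\Phi(0)\exp\Big(-\frac{z^2}2+\frac{(1-2\omega)z^4}{4n}+\frac{(1-\omega)z^2}{2n}+O\Big(\frac{1+z^6}{n^2}\Big)\Big).
\]
Lemma~\ref{mono} and the symmetry $t\mapsto-t$ also give $\int_{|t|>t_0}W\le2\Phi(t_0)/(d\cdot t_0)$. Since $\bar F=O(\sqrt n)$ and $K\Phi(0)/d=O(n^{-1/2})$, the range $|t|>t_0$ contributes less than any power of $1/n$.

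In the remaining range we multiply the five expansions to get
\[
KW\bar F\dd t=\frac{K\Phi\Lambda\bar F}{d}\dd t=\frac{e^{-z^2/2}}{\sqrt{2\pi}}\Big(1+\frac{Q(z)}n+O\Big(\frac{1+z^8}{n^2}\Big)\Big)\dd z,
\]
where
\[
Q(z)=\frac{1-2\omega}4z^4+\omega z^2-\frac14+\frac{3\omega}8+\frac{2+\omega}{8r}.
\]
The Gaussian mean of $Q$ is $\frac12-\frac\omega8+\frac{2+\omega}{8r}=\frac12+\frac\omega{2r}=V_m$.
\end{proof}

\section{Root Count Predictor Design}

Let $P=A(A^TA)^{-1}A^T$ be the orthogonal projection onto $L$, with diagonal $m\times m$ blocks $P_1,\dots,P_n$. We use two orthogonal spaces of symmetric block diagonal matrices. The space $\mathcal U_0$ consists of the traceless matrices with scalar blocks, and has dimension $n_0=n-1$. The space $\mathcal U_1$ consists of the matrices with traceless blocks, and has dimension $n_1=nh$. The orthogonal projections $\Pi_0,\Pi_1$ onto them satisfy
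\[
\|\Pi_0P\|^2=\alpha\sum_i(\tr P_i-1)^2,\qquad
\|\Pi_1P\|^2=\sum_i\big(\tr P_i^2-\alpha(\tr P_i)^2\big).
\]
The traceless symmetric matrices form a space of dimension $\nu=(D-1)(D+2)/2$, and $\|P-\alpha I\|^2=n(1-\alpha)$. By orthogonal invariance, every $B$ in this space satisfies
\[
\E\langle B,P\rangle^2=\gamma\|B\|^2,\qquad \gamma=n(1-\alpha)/\nu .
\]
Our predictor is the centered random variable
\begin{equation}\label{Sdef}
S=\frac{X_1-X_0}2,\qquad\text{where}\quad X_j=\frac{\|\Pi_jP\|^2}{\gamma n_j}-1 .
\end{equation}
Fix orthonormal bases $\mathcal B_j$ of $\mathcal U_j$, with each element of $\mathcal B_1$ supported on one block. The sum $\sum_{B\in\mathcal B_j}B^2$ does not depend on the basis. It is therefore invariant under orthogonal maps within blocks and under permutations of blocks, and so
\begin{equation}\label{casimir}
\sum_{B\in\mathcal B_j}B^2=\frac{n_j}D\,I .
\end{equation}

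\begin{lem}\label{varS}
$\E S^2=V_m/n+O(n^{-2})$.
\end{lem}

\begin{proof}
An invariant quartic form on traceless symmetric matrices is a combination of $(\tr B^2)^2$ and $\tr B^4$. So there are numbers $\beta_1,\beta_2$ with
\[
\E\langle B,P\rangle^4=3\gamma^2\big(\beta_1(\tr B^2)^2+\beta_2\tr B^4\big).
\]
Averaging over a standard Gaussian $B$ gives $\nu^2=\beta_1\nu(\nu+2)+\beta_2\,O(D^3)$. The first diagonal entry of $P$ has law $\mathrm{Beta}(n/2,d/2)$, whose kurtosis is $3+O(1/n)$. So the choice $B=e_1e_1^T-I/D$ gives $\beta_1+\beta_2(1+O(1/D))=1+O(1/n)$. These two relations imply $\beta_1=1+O(1/n)$ and $\beta_2=O(1/n)$. By polarization,
\[
\E\langle B,P\rangle^2\langle C,P\rangle^2=\gamma^2\Big[\beta_1\big(\|B\|^2\|C\|^2+2\langle B,C\rangle^2\big)+\beta_2\big(2\tr B^2C^2+\tr BCBC\big)\Big].
\]
Write $S=\sum_B\lambda_B\langle B,P\rangle^2$, where $\lambda_B=-1/(2\gamma n_0)$ on $\mathcal B_0$ and $\lambda_B=1/(2\gamma n_1)$ on $\mathcal B_1$. Then $\sum\lambda_B=0$. By \eqref{casimir}, $\sum\lambda_BB^2=0$ and $\sum|\lambda_B|B^2=I/(\gamma D)$. Since $|\tr BCBC|\le\tr B^2C^2$, we obtain
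\[
\E S^2=2\beta_1\gamma^2\sum\lambda_B^2+O(|\beta_2|/D)=\frac{\beta_1}2\Big(\frac1{n_0}+\frac1{n_1}\Big)+O(n^{-2}).\qedhere
\]
\end{proof}

We find the covariance of $N$ and $S$ by deforming the law of $L$. Let $B$ be traceless and symmetric with $\|B\|=1$. For small $\eps$, the subspace $(I+\eps B)^{-1/2}L$ has the matrix angular central Gaussian law \cite{Chi}. Its density with respect to the uniform law is
\[
\rho_\eps=\det(I+\eps B)^{n/2}\det(I+\eps BP)^{-D/2}.
\]
The coefficient of $\eps^2$ in $\rho_\eps$ is $\frac{D^2}8Q_B$, where
\[
Q_B=\langle B,P\rangle^2+\frac2D\big(\tr BPBP-\alpha\big).
\]
Since $\E\rho_\eps=1$, we have $\E Q_B=0$. Put $\tilde X_j=(\gamma n_j)^{-1}\sum_{B\in\mathcal B_j}Q_B$. To express this in terms of $X_0$ and $X_1$, let
\[
a=\sum(\tr P_i)^2=n+m\|\Pi_0P\|^2,\qquad b=\sum\tr P_i^2=n\alpha+\|\Pi_0P\|^2+\|\Pi_1P\|^2 .
\]
The quadratic form $B\mapsto\tr BPBP$ has trace $\alpha$ on $\R I$, trace $\alpha b$ on the matrices with scalar blocks, and trace $(a+b)/2$ on all symmetric block diagonal matrices. Subtract these traces, and use that $\tilde X_j$ and $X_j$ are centered. This gives
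\begin{equation}\label{tilde}
\tilde X_0=X_0+\frac{2\alpha}D\Big(X_0+\frac{n_1}{n_0}X_1\Big),\qquad
\tilde X_1=X_1+\frac2D\Big(\frac{\alpha n_0}nX_0+\big(\tfrac12-\alpha\big)X_1\Big).
\end{equation}
All four coefficients in the correction terms are $O(1/n)$.

\begin{lem}\label{cov}
$\E[NS]/\mu=V_m/n+O(n^{-2})$.
\end{lem}

\begin{proof}
We compare coefficients of $\eps^2$ in the identity
\[
\E[N\rho_\eps]=\E\,\#\big(L\cap(I+\eps B)^{1/2}\M\big).
\]
Suppose first that $B\in\mathcal B_0$ has blocks $b_iI$, so that $\sum b_i=0$ and $\sum b_i^2=\alpha$. Proposition~\ref{rhs} gives $\E[N\rho_\eps]/\mu=\prod(1+\eps b_i)^{r/2}$. The coefficient of $\eps^2$ is $-(1-\alpha)/4$.

Now suppose that $B\in\mathcal B_1$ is supported on block $i$. Apply \eqref{crofton} to the radial projection of $(I+\eps B)^{1/2}\M$ onto the unit sphere. The change of variables formula gives
\[
\frac{\E[N\rho_\eps]}\mu=\E_u\Big[\det(I+\eps BH_u)^{1/2}\,(1+\eps y/n)^{-(d+1)/2}\Big].
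\]
Here $u$ is uniform on $\M$, $y=u^TBu$, and $H_u$ is the orthogonal projection onto $T_u\M\oplus\R u$. The $i$th diagonal block of $H_u$ is $I-\theta u_iu_i^T$, where $\theta=1-1/n$. So the logarithm of the integrand is
\[
-\frac{\eps my}2+\frac{\eps^2}4\Big(-1+2\theta\,u^TB^2u-\theta^2y^2+\frac{(d+1)y^2}{n^2}\Big)+\cdots .
\]
We have $\E_u\,u^TB^2u=\alpha$ and $\E_uy^2=\frac2{m(m+2)}$. Hence the coefficient of $\eps^2$ in the expectation is $\frac\theta{2m(m+2)}=\frac{\theta(1-\alpha)}{4h}$.

Since $D^2\gamma/8=\frac14n(1-\alpha)(1+O(1/D))$, the two cases give
\[
\E[N\tilde X_0]/\mu=-\frac1n+O(n^{-2}),\qquad \E[N\tilde X_1]/\mu=\frac1{nh}+O(n^{-2}).
\]
Inverting \eqref{tilde} shows that the same estimates hold for $X_0$ and $X_1$.
\end{proof}

\begin{thm}\label{predictor}
Uniformly in $m\ge2$, the statistic \eqref{Sdef} satisfies
\[
\E\Big(\frac N\mu-1-S\Big)^2=O(n^{-2}).
\]
Moreover, let $\zeta_i=(\|A_i\|^2-D)/\sqrt{2D}$ and $S'=\frac1{2n}\sum_i(1-\zeta_i^2)$. Then
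\[
\E\Big(\frac N\mu-1-S'\Big)^2=O\Big(\frac1{n^2}+\frac1{mn}\Big).
\]
\end{thm}

\begin{proof}
For the first claim, expand the square and use Theorem~\ref{variance} and Lemmas~\ref{varS} and~\ref{cov}.

For the second, give the entries of $A_i$ variance $1/(1+\eps)$. This has the same effect as setting $c_i=1+\eps$ in Proposition~\ref{rhs}, so
\[
\E\big[N(1+\eps)^{D/2}e^{-\eps\|A_i\|^2/2}\big]=\mu\,(1+\eps)^{r/2}(1+\eps/n)^{-d/2}.
\]
The coefficients of $\eps^2$ give $\frac D4\E[N(\zeta_i^2-1)]=-\mu\frac r4(1-\frac1n)$. Hence $\E[NS']/\mu=\frac1{2n}(1-\alpha)(1-\frac1n)$. Also $\E S'=0$ and $\E S'^2=\frac1{2n}(1+\frac6D)$. Expand the square again.
\end{proof}

\section{Gaussian Fluctuations}

Let $\partial_{ab}$ be the derivative of a function of $P$ along conjugation by $\exp(\eps(e_ae_b^T-e_be_a^T))$. Put $\mathcal L=\sum_{a<b}\partial_{ab}^2$ and $|\partial f|^2=\sum_{a<b}(\partial_{ab}f)^2$. This $\mathcal L$ is induced by the Laplacian on $SO(D)$, whose spectral gap in this normalization is $D-1$. Thus
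\begin{equation}\label{ibp}
\E[\psi(f)\mathcal Lf]=-\E[\psi'(f)|\partial f|^2],\qquad \Var f\le\frac{\E|\partial f|^2}{D-1}.
\end{equation}
Let $\nabla f$ be the gradient of a polynomial $f$ on symmetric matrices, and let $B$ be traceless and symmetric. Direct differentiation gives
\begin{equation}\label{grad}
|\partial f|^2=4\|(I-P)(\nabla f)P\|^2,\qquad \mathcal L\langle B,P\rangle=-2D\langle B,P\rangle .
\end{equation}
Together with \eqref{casimir}, this gives $\mathcal LX_j=-4D\tilde X_j$. So by \eqref{tilde}, $S$ is an approximate eigenfunction of $\mathcal L$.

\begin{lem}\label{gradvar}
Every fixed moment of $\Xi=3+X_0+X_1$ is $O(1)$, and $\Var|\partial S|^2=O(m^2/n)$.
\end{lem}

\begin{proof}
Let $\ell=\langle B,P\rangle$ with $B\in\mathcal B_0\cup\mathcal B_1$, and fix $l\ge1$. By \eqref{ibp} and \eqref{grad},
\[
2D\,\E\ell^{2l}\le4(2l-1)\,\E[\ell^{2l-2}\tr B^2P].
\]
The variable $\tr B^2P$ is a convex combination of $\mathrm{Beta}(n/2,d/2)$ variables, so its $L^l$ norm is $O(\alpha)$. H\"older's inequality gives $\|\ell^2\|_{L^l}=O(\alpha/D)=O(\gamma)$. Since $1+X_j$ is an average of variables $\ell^2/\gamma$, the first claim follows.

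Let $\mathcal H=(\gamma n_0)^{-1/2}\Pi_0+(\gamma n_1)^{-1/2}\Pi_1$ and $\mathcal T=\mathcal H(\Pi_1-\Pi_0)\mathcal H$. Then $S=\frac12\langle P,\mathcal TP\rangle$ and $\Xi=1+\|\mathcal HP\|^2$. Note that $\gamma n_0\asymp m^{-2}$ and $\gamma n_1\asymp1$. In particular $\tr P_i\le1+\sqrt m\,\|\Pi_0P\|=O(\Xi)$. For $Z\in\mathcal U_0$ we have $\|ZP\|^2\le\alpha\|Z\|^2\max_i\tr P_i$ and $\|Z\|_{\rm op}^2\le\alpha\|Z\|^2$. It follows that every symmetric $Z$ satisfies
\begin{equation}\label{key}
\|(\mathcal HZ)P\|\le\Theta\|Z\|,\qquad\|\mathcal HZ\|_{\rm op}\le\Theta\|Z\|,
\end{equation}
where $\Theta$ is an absolute constant times $\sqrt{m\Xi}$.

Now let $B=\nabla S=\mathcal TP$. By \eqref{key}, both $\|BP\|$ and $\|B\|_{\rm op}$ are at most $\Theta\sqrt\Xi$. By \eqref{grad}, $|\partial S|^2=4f$ with $f=\tr B^2P-\tr BPBP$. Its gradient is
\[
\nabla f=B^2-2BPB+\mathcal TC,\qquad C=BP+PB-2PBP .
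\]
Since $\langle\mathcal HZ,C\rangle=2\langle(\mathcal HZ)P,(I-P)BP\rangle$, inequality \eqref{key} gives $\|\mathcal HC\|\le2\Theta\|BP\|$. A second application gives $\|(\mathcal TC)P\|\le2\Theta^2\|BP\|$. Also $\|(B^2-2BPB)P\|\le3\|B\|_{\rm op}\|BP\|$. Hence $|\partial f|^2=O(m^3\Xi^4)$, and \eqref{ibp} gives $\Var f=O(m^3/D)$.
\end{proof}

\begin{thm}\label{clt}
Let $Z\sim\mathcal N(0,1)$. Uniformly in $m\ge2$ and in $1$-Lipschitz functions $g$,
\[
\E\,g\Big(\sqrt{\frac n{V_m}}\Big(\frac N\mu-1\Big)\Big)=\E g(Z)+O(n^{-1/2}).
\]
In particular, for $m=n$,
\[
\sqrt{2n}\,\Big(\frac N{e^{1/12}\,2^{(n+1)/2}}-1\Big)\longrightarrow\mathcal N(0,1)\quad\text{in distribution.}
\]
\end{thm}

\begin{proof}
By Theorem~\ref{predictor} it suffices to prove the estimate for $T=\sqrt{n/V_m}\,S$. By \eqref{tilde} and Lemma~\ref{gradvar}, $\mathcal LT=-4D(T+T')$ with $\|T'\|_{L^2}=O(n^{-1/2})$. Put $\Omega=|\partial T|^2/(4D)=|\partial S|^2/(4mV_m)$. Then \eqref{ibp} reads
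\[
\E[(T+T')\psi(T)]=\E[\Omega\,\psi'(T)].
\]
The choice $\psi(x)=x$ and Lemma~\ref{varS} give $\E\Omega=1+O(n^{-1/2})$. Lemma~\ref{gradvar} gives $\Var\Omega=O(1/n)$. Stein's equation $\psi'(x)-x\psi(x)=g(x)-\E g(Z)$ has a solution with $|\psi|\le2$ and $|\psi'|\le1$ \cite[Lemma 2.4]{CGS}. Therefore
\[
|\E g(T)-\E g(Z)|\le\E|1-\Omega|+2\,\E|T'|=O(n^{-1/2}).
\]
The last statement follows from Theorem~\ref{mean}, since $V_n\to\frac12$.
\end{proof}

\section{A Stronger Baseline}

Theorem~\ref{predictor} suggests that unequal Frobenius norms reduce the root count. We confirm this for the average. Let $\hat N$ be the number of solutions of \eqref{system} after each $A_i$ is replaced by $\hat A_i=A_i/\|A_i\|$. Write $\bar\chi_k$ for the mean length of a standard Gaussian vector in $\R^k$, and $\mathrm B$ for the beta function.

\begin{thm}\label{balanced}
Let $n\ge3$, $k=m(n-1)$ and
\[
U=\frac{2^n(2\pi)^{(n-1)/2}\sqrt n}{\bar\chi_k^{\,n-1}}\cdot\frac{\mathrm B\big(\frac{d+1}2,\frac{n(k-1)+1}2\big)}{\mathrm B\big(\frac m2,\frac k2\big)^n}.
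\]
Then $(\bar\chi_{r(n-1)}/\bar\chi_k)\,U\le\E\hat N\le U$. For $m=n$ this gives $\E\hat N=(\sqrt e+O(1/n))\,\mu$.
\end{thm}

\begin{proof}
The variable $\|\hat A_ie_1\|$ has density $g(y)=2y^{m-1}(1-y^2)^{k/2-1}/\mathrm B(\frac m2,\frac k2)$ on $(0,1)$. Condition on $x=e_1/y$ being a solution. The gradient of $\|\hat A_ix\|$ is then $(y,\sqrt{1-y^2}\,Y_i)$, where the $Y_i$ are independent and each consists of $n-1$ coordinates of a uniform point of $\Sp^{k-1}$. Let $Y$ have rows $Y_i$. Almost surely all solutions have $\|x\|>1$, and \eqref{kr} in polar coordinates gives
\[
\E\hat N=|\Sp^{n-1}|\;\E|\det(\one,Y)|\int_0^1g(y)^n(1-y^2)^{(n-1)/2}\dd y
=U\,\frac{\bar\chi_k^{\,n-1}\,\E|\det(\one,Y)|}{\sqrt n\,\delta_{n-1}} .
\]
Write $Y_i=G_i/\chi_i$, where $(G_i,G_i')\in\R^{n-1}\times\R^{r(n-1)}$ is standard Gaussian and $\chi_i$ is its length. Then $\chi_i$ is independent of $Y_i$, and $\E|\det(\one,G)|=\sqrt n\,\delta_{n-1}$. Expansion along the first column gives $\E[\det(\one,G)\mid Y]=\bar\chi_k^{\,n-1}\det(\one,Y)$. The upper bound follows from Jensen's inequality.

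For the lower bound, let $C_i$ be the cofactors of the first column of $(\one,G)$, and let $\epsilon_i$ be independent random signs. By the symmetry $G_i\mapsto-G_i$,
\[
\bar\chi_k^{\,n}\,\E|\det(\one,Y)|=\E\Big|\sum\epsilon_i\chi_iC_i\Big|\ge\E\Big|\sum\epsilon_i\|G_i'\|C_i\Big|\ge\bar\chi_{r(n-1)}\sqrt n\,\delta_{n-1}.
\]
The first inequality holds because $\chi_i\ge\|G_i'\|$ and the average over signs is even and convex in each coefficient. The second is Jensen's inequality.

Finally, Stirling's formula gives $\bar\chi_k^2=k-\frac12+O(1/k)$ and
\[
\frac U\mu=\Big(\frac{D-2}{\bar\chi_k^2}\Big)^{(n-1)/2}e^{\alpha/4+O(1/n)}=e^{(1-\alpha)/2+O(1/n)}.
\]
For $m=n$ we also have $\bar\chi_{r(n-1)}/\bar\chi_k=1+O(1/n)$.
\end{proof}

\begin{rem}
For $m=n=10$ the theorem gives $72.5\le\E\hat N\le76.6$. The trained agents of \cite[Section 5]{ELM} have averages between $66.42$ and $71.85$. Those agents start from uniform entries and take small steps, so the settings differ. Even so, rescaling is a natural baseline for such experiments.
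\end{rem}

\section{Discussion}

For the square Gaussian model, the root count is $e^{1/12}2^{(n+1)/2}$ up to Gaussian relative fluctuations of size $1/\sqrt{2n}$. To leading order, these fluctuations are determined by the norms of the matrices. For bounded $m$ the shapes of the blocks $P_i$ matter as well, and they contribute the term $1/(2h)$ in $V_m$.

Our proofs rely on rotation invariance. They do not cover non-Gaussian entries or the sparsity pattern of a given network. Theorem~\ref{predictor} concerns random instances, and it gives no guarantee for instances obtained by optimizing $S$.

\begin{thebibliography}{99}
\bibitem{AADL} D. Armentano, J.-M. Aza\"is, F. Dalmao and J. R. Le\'on. Central limit theorem for the number of real roots of Kostlan Shub Smale random polynomial systems. arXiv:1801.06331.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
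\bibitem{Ch} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.
\bibitem{CGS} L. H. Y. Chen, L. Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{Chi} Y. Chikuse. The matrix angular central Gaussian distribution. \emph{J. Multivariate Anal.} 33, 1990.
\bibitem{ELM} A. A. Erg\"ur, J. Lindberg and V. Miller. Reinforcement learning for power-flow network analysis. arXiv:2603.05673.
\bibitem{FK} J. Faraut and A. Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford, 1994.
\bibitem{Fe} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, 1971.
\bibitem{GOR} C. Genest, F. Ouimet and D. Richards. An explicit Wishart moment formula for the product of two disjoint principal minors. arXiv:2409.14512.
\bibitem{Ho} R. Howard. The kinematic formula in Riemannian homogeneous spaces. \emph{Mem. Amer. Math. Soc.} 106, 1993.
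\bibitem{LW} B. Lesieutre and D. Wu. An efficient method to locate all the load flow solutions -- revisited. \emph{53rd Allerton Conference}, 2015.
\bibitem{LZBL} J. Lindberg, A. Zachariah, N. Boston and B. Lesieutre. The distribution of the number of real solutions to the power flow equations. arXiv:2010.03069.
\bibitem{Mac} I. G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}, 2nd ed. Oxford, 1995.
\bibitem{Me} E. Meckes. On the approximate normality of eigenfunctions of the Laplacian. arXiv:0705.1342.
\bibitem{Mu} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{No} M. Notarnicola. Matrix Hermite polynomials, random determinants and the geometry of Gaussian fields. arXiv:2109.13749.
\bibitem{SS} M. Shub and S. Smale. Complexity of Bezout's theorem II: volumes and probabilities. In \emph{Computational Algebraic Geometry}, Birkh\"auser, 1993.
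\bibitem{Si} L. Simon. \emph{Lectures on Geometric Measure Theory}. Australian National University, 1983.
\bibitem{Su} E. Subag. Concentration for the zero set of large random polynomial systems. arXiv:2303.11924.
\bibitem{Ws} M. Wschebor. On the Kostlan--Shub--Smale model for random polynomial systems. Variance of the number of roots. \emph{J. Complexity} 21, 2005.
\end{thebibliography}

\appendix

\section{Correlated Determinants: Proof of Lemma~\ref{det}}\label{appA}

The Cauchy--Schwarz inequality gives $F(R)\le k!/\delta_k^2=O(\sqrt k)$.

\subsection*{A series with nonnegative terms}

For a partition $\kappa$ of $j$ with at most $k$ parts, let $C_\kappa$ be the zonal polynomial, and let $(z)_\kappa=\prod_i(z-\frac{i-1}2)_{\kappa_i}$. Let $O$ be a Haar orthogonal matrix. We use the following classical facts; see \cite[Chapter 7]{Mu}, \cite[Chapter XI]{FK} and \cite[Chapter VII]{Mac}.
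\begin{enumerate}
\item[(Z1)] $\E e^{\tr BO}=\sum_\kappa C_\kappa(BB^T/4)/(j!\,(k/2)_\kappa)$.
\item[(Z2)] If $\mathcal W$ is standard Wishart with $l$ degrees of freedom, then $\E C_\kappa(B\mathcal W)=2^j(l/2)_\kappa C_\kappa(B)$ for symmetric $B$.
\item[(Z3)] For $\|X\|_{\rm op}<1$, the series ${}_2F_1(a,b;c;X)=\sum_\kappa\frac{(a)_\kappa(b)_\kappa}{(c)_\kappa\,j!}C_\kappa(X)$ is equal to $\det(I-X)^{c-a-b}\,{}_2F_1(c-a,c-b;c;X)$.
\item[(Z4)] $C_\kappa(X)=C_\kappa(I)\,\E\prod_i(\det Y_{[i]})^{\kappa_i-\kappa_{i+1}}$, where $Y=OXO^T$ and $Y_{[i]}$ is its leading $i\times i$ block. Also $C_\kappa(I)=4^jj!\,(k/2)_\kappa/H(2\kappa)$, where $H$ is the product of the hook lengths.
\end{enumerate}

Let $X=R^2$, and assume first that $\|R\|_{\rm op}<1$. In the joint density of $G$ and $G'$, rescale both matrices by $(I-X)^{1/2}$. This gives
\[
F(R)=\det(I-X)^{k/2+1}\,\delta_k^{-2}\,\E\big[|\det G_1\det G_2|\,e^{\tr G_1^TRG_2}\big],
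\]
where $G_1,G_2$ are independent and standard. Under the weight $|\det G_i|/\delta_k$, the matrix $G_iG_i^T$ is Wishart with $k+1$ degrees of freedom. Replace $G_2$ by $G_2O$, and apply (Z1), then (Z2) twice, then (Z3):
\[
F(R)=\det(I-X)^{k/2+1}{}_2F_1\big(\tfrac{k+1}2,\tfrac{k+1}2;\tfrac k2;X\big)={}_2F_1\big(-\tfrac12,-\tfrac12;\tfrac k2;X\big).
\]
We have $(-\frac12)_\kappa=0$ if $\kappa_2\ge2$. The remaining nonempty partitions are the hooks $\kappa=(a+1,1^{b-1})$, with $j=a+b$. For these,
\[
|2^j(-\tfrac12)_\kappa|=b!\,(2a-1)!!,\qquad H(2\kappa)=(2a)!\,(2a+b)(2a+b+1)\,b!\,(b-1)! .
\]
Put $c_a=\binom{2a}a4^{-a}$, so that $\sum c_ax^a=(1-x)^{-1/2}$. By (Z4),
\begin{equation}\label{hooks}
F(R)=1+\sum_{a\ge0}\sum_{b=1}^kf_{ab}\,\E\big[Y_{11}^a\det Y_{[b]}\big],\qquad f_{ab}=\frac{b\,c_a}{(2a+b)(2a+b+1)} .
\end{equation}
Continuity of $F$ and monotone convergence extend this to $\|R\|_{\rm op}=1$. In particular, $\sum_{a\ge0}\sum_{b\le k}f_{ab}\le F(I)=O(\sqrt k)$.

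We need two sums over $a+b=j$ with $b\ge1$. First, $f_{ab}=\frac{2(a+1)c_{a+1}}{j+a+1}-\frac{2ac_a}{j+a}$ telescopes. Second, the number $\rho_{ab}=a(a+1)-\binom b2$ equals $\frac12(j+a)(j+a+1)-j^2$. Moreover $\sum_{a<j}(j-a)c_a$ is the coefficient of $x^{j-1}$ in $(1-x)^{-5/2}$, which is $\frac23j(2j+1)c_j$. Hence
\begin{equation}\label{sums}
\sum_{a+b=j}f_{ab}=c_j,\qquad\sum_{a+b=j}f_{ab}\rho_{ab}=-\tfrac13j(j-1)c_j .
\end{equation}

\subsection*{Expansion of the terms}

Let $p\le3/4$, and put $Z=Y-pI$. This matrix is traceless and centered, and $\|Z\|^2=kv$. By invariance, for traceless symmetric $B$,
\[
\E\langle B,Z\rangle^2=\frac{2kv}{(k-1)(k+2)}\tr B^2,\qquad\E\langle B,Z\rangle^3=\beta\tr B^3
\]
for some number $\beta$. Since $\E Z_{11}^3=8\tr(X-pI)^3/(k(k+2)(k+4))$, we have $\beta=O(k^{-2})$. By polarization, every product of three entries of $Z$ has mean $O(k^{-2})$. Up to errors $O(k^{-2})$ we also have $\E Z_{11}^2=2v/k$, $\E Z_{12}^2=v/k$ and $\E Z_{11}Z_{22}=0$. Concentration on the sphere gives $\|Z_{il}\|_{L^8}=O(k^{-1/2})$ and $\mathbb P(Y_{11}>7/8)=O(e^{-ck})$. Here and below, $c$ denotes a positive absolute constant.

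Let $\tilde Z=\diag(Z_{11}I_a,Z_{[b]})$ and $g(x)=\det(pI_j+x\tilde Z)$. Then $g(1)=Y_{11}^a\det Y_{[b]}$. For $0\le x\le1$, the derivative $g^{(4)}(x)$ is a sum of at most $j^8$ terms. Up to sign, each is a product of four entries of $\tilde Z$ and a minor of order $j-4$ of the positive semidefinite matrix $pI_j+x\tilde Z$. By the Cauchy--Schwarz and Hadamard inequalities, the square of this minor is at most a product of $2(j-4)$ diagonal entries. Each diagonal entry is distributed as $p+xZ_{11}\le\max(p,Y_{11})\le1$. H\"older's inequality therefore gives
\[
\E|g^{(4)}(x)|=O\big(k^{-2}j^8((7/8)^j+e^{-ck})\big).
\]
Taylor's formula to third order at $x=0$ now gives
\[
\E\big[Y_{11}^a\det Y_{[b]}\big]=p^j+\rho_{ab}\,p^{j-2}\frac vk+O\big(k^{-2}j^8((7/8)^j+e^{-ck})\big).
\]
We insert this into \eqref{hooks} for $j\le k$. For $j>k$, the Hadamard and H\"older inequalities bound the expectation by $\E Y_{11}^j=O(e^{-ck})$, so those terms contribute $O(\sqrt k\,e^{-ck})$. By \eqref{sums},
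\[
F(R)=\sum_{j\ge0}c_j\Big(p^j-\frac v{3k}j(j-1)p^{j-2}\Big)+O(k^{-2}).
\]
Summing the series proves the lemma.\qed

\section{Conditional Moments: Proof of Lemma~\ref{cond}}\label{appB}

\subsection*{Tilting}

Let $a(\lambda)$ be the mean of the law with density proportional to $e^{m\lambda x}(1-x^2)^{(m-3)/2}$ on $(-1,1)$. The $l$th cumulant of this law is $m^{1-l}a^{(l-1)}(\lambda)$. Integration by parts gives $m\lambda(1-a^2)-\lambda a'=(m-1)a$. So $a=\sum_{l\ge0}a_l\lambda^{2l+1}$, where
\[
a_0=1,\qquad a_l=-\frac m{m+2l}\sum_{i<l}a_ia_{l-1-i}.
\]
Comparison with the Catalan numbers gives $|a_l|\le4^l$ for every $m$. Also $a_1=-(1-\omega)$.

Given $|t|\le t_0$, choose $\lambda=t+O(|t|^3)$ with $a(\lambda)=t$. Giving every $t_i$ the tilted law does not change their conditional law given the average. Under the tilted law write $t_i=t+\sigma\xi_i$, where $\xi_i$ has mean $0$ and variance $1$. The cumulant formula shows that every fixed moment of $\xi_i$ is $O(1)$, and that
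\[
\sigma^2=\alpha\big(1-3(1-\omega)t^2+O(t^4)\big),\qquad\kappa_3:=\E\xi_i^3=O(|t|),\qquad\E\xi_i^4=1+w+O(t^2).
\]

\subsection*{Conditioning}

The densities of the $\xi_i$ are uniformly bounded in $L^{3/2}$. For $m=2$ this is immediate, and for $m\ge3$ they are log-concave with variance one, hence bounded. By the Hausdorff--Young inequality, their characteristic functions are uniformly bounded in $L^3$. So $\xi_1+\xi_2+\xi_3$ has variance three and a uniformly bounded density. Consequently, outside any fixed neighborhood of the origin, the moduli of the characteristic functions are uniformly bounded away from one.

These bounds and the moment bounds control the remainder in the Edgeworth expansion for densities \cite[Section XVI.2]{Fe}. Thus the density $g_n$ of $\xi_1+\dots+\xi_n$ satisfies, uniformly in $z$, $m$ and $t$,
\[
\sqrt{2\pi n}\,g_n(z\sqrt n)=e^{-z^2/2}\Big(1+\sum_{j=1}^3n^{-j/2}Q_j(z)\Big)+O(n^{-2}).
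\]
Here $Q_j$ is a polynomial with bounded coefficients and the parity of $j$, and $Q_1=\kappa_3(z^3-3z)/6$. For $t=0$ we have $Q_2(0)=(\E\xi_i^4-3)/8=-3\omega/8$. This proves the formula for $\varphi(0)$.

Given $\sum\xi_i=0$, the law of $(\xi_1,\dots,\xi_l)$ has density $g_{n-l}(-y)/g_n(0)$ with respect to the product law, where $y=\xi_1+\dots+\xi_l$. This density is $O(1)$ for $l\le\lceil n/2\rceil$. For fixed $l$ it equals
\begin{equation}\label{ratio}
1+\frac{l+\kappa_3y-y^2}{2n}+O\Big(\frac{1+y^4}{n^2}\Big).
\end{equation}
For $j=2,3,4$ let $M_j=\frac1n\sum\xi_i^j$ and $\bar M_j=M_j-\E\xi_i^j$. Splitting the sum into two halves gives $\E_t|\bar M_j|^l=O(n^{-l/2})$ for every fixed $l$. Expanding powers and using \eqref{ratio} with $l\le3$ gives $\E_t\bar M_j=O(1/n)$ and
\begin{equation}\label{moments}
\E_t\bar M_2=-\frac w{2n}+O(\eta),\qquad\E_t\bar M_2^2=\frac wn+O(\eta),\qquad\E_t\bar M_2^3=O(n^{-2}).
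\end{equation}
For the last estimate, note that a product of three centered factors with distinct indices is orthogonal to every quadratic polynomial in $y$. Since $s=\sigma^2M_2$, the formulas for $\E_ts$ and $\tau$ follow.

\subsection*{The determinant factor}

We have $\bar F=\E_t[M_2F(R_{\mathbf t})]/\E_tM_2$. Let $\mathcal G$ be the event that $|\bar M_j|\le\frac14$ for $j=2,3,4$. Its complement has conditional probability smaller than any power of $1/n$. Since $F=O(\sqrt n)$, we may restrict to $\mathcal G$.

Put $q=\frac1n\sum t_i^2=t^2+\sigma^2M_2$. On $\mathcal G$ we have $q\le\frac58+o(1)$. The vectors $\one/\sqrt n$ and $(\xi_i)_i/\sqrt{nM_2}$ form an orthonormal basis of the span of $\one$ and $\mathbf t$. Computing in this basis gives
\[
\tr R_{\mathbf t}^2=(n-2)q+\psi_1,\qquad
\psi_1=2\sigma^2\Big(M_2-\frac{M_4}{M_2}\Big)-2t\sigma\frac{M_3}{M_2}+\sigma^2\frac{M_3^2}{M_2^2}.
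\]
Eigenvalue interlacing gives $\tr R_{\mathbf t}^4=\sum t_i^4+O(1)$. So on $\mathcal G$, Lemma~\ref{det} applies with $k=n-2$, $p=q+\psi_1/(n-2)$ and $v=\psi_2+O(1/n)$, where
\[
\psi_2=\frac1n\sum t_i^4-q^2=4t^2\sigma^2M_2+4t\sigma^3M_3+\sigma^4(M_4-M_2^2).
\]
It gives
\[
F(R_{\mathbf t})=(1-q)^{-1/2}+\frac\Psi n+O(n^{-2}),\qquad\Psi=\frac{\psi_1}{2(1-q)^{3/2}}-\frac{\psi_2}{4(1-q)^{5/2}} .
\]
On $\mathcal G$, the function $\Psi$ has bounded derivatives in $(M_2,M_3,M_4)$. Expand it about the unconditional means of these variables, and use $\kappa_3=O(|t|)$ and $\alpha/(1-\alpha)=1/r$. The result is
\[
\frac{\E_t[M_2\Psi;\mathcal G]}{\E_tM_2}=-(1-\alpha)^{-1/2}\Big(\omega+\frac\omega{4r}\Big)+O\Big(t^2+\frac1n\Big).
\]
Finally, $1-q=\tau-(s-\E_ts)$. A Taylor expansion to third order in $s-\E_ts$, together with \eqref{moments}, gives
\[
\frac{\E_t[M_2(1-q)^{-1/2};\mathcal G]}{\E_tM_2}=\tau^{-1/2}\Big(1+\frac\omega{2n}+\frac{3\omega}{8rn}+O(\eta)\Big).
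\]
Combining the last three displays with the expansion of $\tau$ proves the formula for $\bar F$.\qed

\end{document}
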